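\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}
\SetArgSty{textrm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\title{\bf Constrained Truthful Obnoxious Facility Location\\ with Any Number of Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study strategyproof mechanisms that place $k$ obnoxious facilities at given candidate locations on a line. Each agent has a private position, and her utility is her total distance from a publicly known set of facilities that affect her. The objective is the sum of the utilities. When every facility affects every agent, the best deterministic approximation ratio is known to be $3$ for one facility and $\sqrt3$ for two. We determine it for all $k$: it is $3k/(2k-1)$ for odd $k$ and $(\sqrt{k^2+2k+4}-k+2)/2$ for even $k$. In particular, three facilities are harder to place than two. The sequence tends to $3/2$, which we show is the best randomized ratio in this setting for every $k$. For general optional preferences and any $k$, we give a deterministic $5$-approximate and a randomized $2$-approximate mechanism. If the candidate locations lie at only two distinct points, we improve these bounds to $3$, which is tight, and to $(5+4\sqrt2)/7\approx1.522$, which is tight as $k\to\infty$.
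\end{abstract}

\section{Introduction}
Choosing where to build public facilities is a basic collective decision problem. Social choice theory asks which rules give the participants no reason to lie about their positions~\citep{M80}, while optimization asks how good the chosen locations are. \citet{PT13} combined the two questions by measuring {\em strategyproof} mechanisms by their worst-case {\em approximation ratio}; the resulting literature is surveyed by \citet{survey}.

One lesson of this literature is that the number of facilities matters. Suppose that agents on a line want to be close to their nearest facility. The best deterministic ratio for the total cost is then $1$ for one facility and linear in the number of agents for two. For three facilities, no anonymous deterministic mechanism has a bounded ratio~\citep{PT13,FT14}.

We ask how the number of facilities matters in the {\em obnoxious} model of \citet{KV}. There, facilities are assigned to candidate locations on a line, each agent is affected by a known subset of the facilities (her {\em optional preference}), and she wants her total distance from them to be large. One can think of a council that must assign a landfill, a depot and several other plants to vacant plots along a road. When all facilities affect everyone, the best deterministic ratio for the social welfare is $3$ for one facility~\citep{CYZ13,GLW22}, and \citet{KV} proved that it falls to $\sqrt3$ for two. How does the sequence $3,\sqrt3,\dots$ continue? And with optional preferences, where facilities compete for the good plots, does the ratio even stay bounded as their number $k$ grows?

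\subsection{Our Contribution}
We answer the first question exactly and the second affirmatively. The model is defined in Section~\ref{sec:model}, and Table~\ref{tab} lists the bounds. Throughout the paper,
\begin{equation}\label{eq:rho}
\rho_k=\begin{cases}
\dfrac{3k}{2k-1} & \text{if $k$ is odd,}\\[8pt]
\dfrac{\sqrt{k^2+2k+4}-k+2}{2} & \text{if $k$ is even,}
\end{cases}
\qquad\text{and}\qquad \gamma=\frac{5+4\sqrt2}{7}\approx1.522.
\end{equation}

\renewcommand{\arraystretch}{1.3}
\begin{table}[t]
\centering
\begin{tabular}{c|cc}
 & Deterministic & Randomized\\ \hline
Non-optional & $\rho_k$ & $3/2$\\
General & $[3,5]$ & $[\gamma-O(1/\sqrt k),\,2]$\\
General, two sites & $3$ & $[\gamma-O(1/\sqrt k),\,\gamma]$\\ \hline
\end{tabular}
\caption{Bounds on the best approximation ratio for $k$ facilities. Entries that are not intervals are exact for every $k$. In the last row, the candidate locations lie at two distinct points. The lower bound of $3$ is inherited from the single-facility problem.}
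\label{tab}
\end{table}

We begin with {\em non-optional} preferences, where every facility affects every agent. Our main result is that the best deterministic ratio is exactly $\rho_k$ (Section~\ref{sec:non:det}). The sequence starts
\[
3,\quad \sqrt3\approx1.732,\quad \tfrac95=1.8,\quad \sqrt7-1\approx1.646,\quad \tfrac53\approx1.667,\quad \sqrt{13}-2\approx1.606,
\]
and it goes {\em up} at every step from an even to an odd $k$. The mechanism splits the problem into $k$ binary votes and uses a different quota in each. The same decomposition gives a randomized mechanism with the optimal ratio $3/2$ for every $k$ (Section~\ref{sec:non:rand}). Since $\rho_k\to3/2$, the advantage of randomization vanishes in this setting as $k$ grows.

We then allow general preferences. We give a deterministic mechanism with ratio at most $5$ for every $k$. Its ratio is at most $3$ when the candidate locations are symmetric, for example equally spaced (Section~\ref{sec:gen:det}). We also give a randomized $2$-approximate mechanism that ignores the positions. The ratio $3/2$ is no longer attainable for large $k$, as we prove a lower bound of $\gamma-O(1/\sqrt k)$ for all randomized mechanisms (Section~\ref{sec:gen:rand}).

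All of our lower bounds, and all those of \citet{KV}, use candidate locations at only two distinct points. For such instances we give mechanisms with ratios $3$ (deterministic) and $\gamma$ (strategyproof in expectation); see Section~\ref{sec:two}. The number $\gamma$ appears in \citep{KV} as the ratio of one particular mechanism for two facilities and non-optional preferences. It turns out to be the optimal ratio of a different problem, namely that of many facilities, optional preferences and two sites. For arbitrary candidate locations, we do not close the gaps in the second row of Table~\ref{tab}.

\subsection{Related Work}
The strategic obnoxious problem was introduced by \citet{CYZ13}, who obtained ratios $3$ (deterministic) and $3/2$ (randomized) for one facility on a path. \citet{GLW22} and \citet{ZLNF24} considered two facilities with candidate locations and non-optional preferences, and placed the deterministic ratio between $3/2$ and $2$. The closest work is that of \citet{KV}, also for two facilities. Besides the tight bound $\sqrt3$, they showed that the randomized non-optional ratio lies in $[3/2,\gamma]$. For optional preferences, they showed that the deterministic ratio is $3$ and the randomized one lies in $[3/2,2]$. We are not aware of published bounds for $k\ge3$ in this model.

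Other papers change the utilities or the constraints. \citet{LPS23} allow any number of obnoxious facilities, but positions are public, preferences are private, and only the nearest relevant facility counts. \citet{HLF25} study two obnoxious facilities with optional preferences under a minimum distance constraint. For desirable facilities, models with many facilities and sums of distances appear in \citep{DKV26,GA26}.

We build on several earlier ideas. For $k=2$, Mechanisms~\ref{m:quota}, \ref{m:pairs} and~\ref{m:water} reduce, up to ties, rounding and degenerate cases, to the mechanisms {\sc $(2-\sqrt3)$-Statistic}, {\sc LR-Stronger-Majority} and {\sc Equiprobable-LR} of \citet{KV}. Our non-optional lower bounds extend their constructions. Mechanism~\ref{m:quota} can be viewed as a generalized median rule~\citep{M80} on a chain of $k+1$ solutions. Writing distances on a line as integrals over cuts is standard. So is the use of first-order conditions to analyze Nash welfare maximizers for public goods; see, e.g., \citep{FGM16}.

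\section{Model}\label{sec:model}
There are $n$ {\em agents} and $k$ {\em facilities} $F_1,\dots,F_k$. Agent $i$ has a private {\em position} $x_i\in\mathbb R$ and a public set $P_i\subseteq[k]$ of facilities that affect her. Let $N_j=\{i:j\in P_i\}$ and $n_j=|N_j|$. Preferences are {\em non-optional} if $P_i=[k]$ for all $i$. The {\em candidate locations} form a multiset $A$ with elements $a_1\le\dots\le a_m$, where $m\ge k$. The distinct points of $A$ are its {\em sites}.

A {\em solution} $\by=(y_1,\dots,y_k)$ assigns the facilities to different elements of $A$, so a site hosts at most as many facilities as its multiplicity. With $d(i,y)=|x_i-y|$, the {\em utility} of agent $i$ and the {\em social welfare} are
\[
u_i(\by)=\sum_{j\in P_i}d(i,y_j)\qquad\text{and}\qquad \SW(\by)=\sum_i u_i(\by).
\]
A {\em mechanism} maps the reported positions and the public data to a solution or, if it is randomized, to a distribution over solutions. It is {\em strategyproof} if, whatever the others report, each agent maximizes her expected utility by reporting her true position. A distribution over deterministic strategyproof mechanisms is {\em universally strategyproof}. Our lower bounds assume only the weaker notion. We write $\bw$ for the output of a mechanism and $\bo$ for a solution of maximum welfare. The {\em approximation ratio}, for a given $k$, is the supremum of $\SW(\bo)/\EE[\SW(\bw)]$ over all instances with $k$ facilities.

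Given two locations $a\le b$, agent $i$ {\em favors} $b$ if $x_i<(a+b)/2$, and favors $a$ otherwise. The favored location is at least as far from her as the other one, and so is at distance at least $(b-a)/2$. We will use the function
\[
\varphi(\theta)=\frac{2(1-\theta)}{2-\theta},
\]
which decreases strictly from $1$ to $0$ on $[0,1]$. The next two lemmas isolate arguments that are familiar from the single-facility problem.

\begin{lemma}\label{lem:two}
Let $f(y)=\sum_i d(i,y)$. If $d(i,y)\ge d(i,z)$ for at least $\theta n$ agents, then $f(z)-f(y)\le\varphi(\theta)f(z)$.
\end{lemma}
\begin{proof}
Let $D=|y-z|$. The triangle inequality gives $f(y)\ge\theta nD/2$ and $f(z)-f(y)\le(1-\theta)nD$. Hence $\theta(f(z)-f(y))\le2(1-\theta)f(y)$. Now add $2(1-\theta)(f(z)-f(y))$ to both sides and divide by $2-\theta$.
\end{proof}

\begin{lemma}\label{lem:inv}
Suppose that every candidate location is $0$ or $2$, and fix a strategyproof mechanism. If agent $i$ moves within $(-\infty,1)$, or within $(1,\infty)$, then the expected number of facilities of $P_i$ placed at $0$ does not change.
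\end{lemma}
\begin{proof}
If this number is $e$, the expected utility of $i$ at position $x$ is $|P_i|\,|x-2|+(|x|-|x-2|)\,e$. The coefficient of $e$ has the same nonzero sign at her old and new positions. If $e$ changed, she would gain at one of these positions by reporting the other.
\end{proof}

\section{Non-Optional Preferences}
In this section every facility affects every agent. Thus $\SW(\by)=\sum_j f(y_j)$, where $f(y)=\sum_i d(i,y)$ is convex. We match the $k$ leftmost candidate locations with the $k$ rightmost ones {\em in the same order}: for $j\in[k]$, the partner of $a_j$ is $b_j=a_{m-k+j}$. For $t\in\{0,\dots,k\}$, let
\[
\by^t=(a_1,\dots,a_t,b_{t+1},\dots,b_k).
\]
This is a solution even if $m<2k$, as it consists of the first $t$ and the last $k-t$ elements of $A$.

\begin{lemma}\label{lem:chain}
With non-optional preferences, one of $\by^0,\dots,\by^k$ is optimal.
\end{lemma}
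\begin{proof}
An optimal solution is obtained by choosing, $k$ times, an unused element of $A$ with the largest value of $f$. By convexity, we can always choose the first or the last unused element.
\end{proof}

\subsection{Deterministic Mechanisms}\label{sec:non:det}
The {\sc Graded-Quota} mechanism holds a vote between $a_j$ and $b_j$ for each $j$, in which $b_j$ needs the support of a fraction $\theta_j$ of the agents; see Mechanism~\ref{m:quota}. The quota $\theta_j\in(0,1)$ and an auxiliary number $E_j$ are defined by
\begin{equation}\label{eq:quota}
E_j=(k+1-j)\,\varphi(\theta_j)=j\,\varphi(1-\theta_j).
\end{equation}
As we will see, the two products measure the harm of deciding vote $j$ wrongly in each direction.

\begin{lemma}\label{lem:quota}
Equation~\eqref{eq:quota} determines $\theta_j$ uniquely. Moreover, $\theta_1>\dots>\theta_k$ and $\max_jE_j=k(1-1/\rho_k)$.
\end{lemma}
\begin{proof}
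On $(0,1)$, the continuous function $\varphi(\theta)/\varphi(1-\theta)$ decreases strictly from $\infty$ to $0$. At $\theta_j$ it must equal $j/(k+1-j)$, which increases with $j$. This gives the first two claims.

Let $u=k+1-j$. From \eqref{eq:quota} we get $1-\theta_j=E_j/(2u-E_j)$ and $\theta_j=E_j/(2j-E_j)$. These add up to $1$, so $3E_j^2-4(k+1)E_j+4uj=0$. Since $E_j<\min\{u,j\}\le(k+1)/2$, it is the smaller root:
\[
E_j=\frac23\Big(k+1-\sqrt{(k+1)^2-3uj}\Big).
\]
This increases with $uj$. For odd $k$, the largest value of $uj$ is $(k+1)^2/4$. Then $E_j=(k+1)/3$ and $k/(k-E_j)=3k/(2k-1)$. For even $k$, the largest value is $k(k+2)/4$. With $\sigma=\sqrt{k^2+2k+4}$, we then have $E_j=(2k+2-\sigma)/3$ and
\[
\frac{k}{k-E_j}=\frac{3k}{\sigma+k-2}=\frac{\sigma-k+2}{2},
\]
because $\sigma^2-(k-2)^2=6k$.
\end{proof}

\begin{algorithm}[h]
\caption{\sc Graded-Quota}\label{m:quota}
{\bf Input:} Reported positions of agents with non-optional preferences\;
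{\bf Output:} A solution $\bw$\;
\For{$j\in[k]$}{
 $v_j\gets$ fraction of the agents that favor $b_j$ over $a_j$\;
 \leIf{$v_j\ge\theta_j$}{$w_j\gets b_j$}{$w_j\gets a_j$}
}
\end{algorithm}

\begin{theorem}
With non-optional preferences, {\sc Graded-Quota} outputs one of $\by^0,\dots,\by^k$ and is strategyproof.
\end{theorem}
\begin{proof}
The midpoints $(a_j+b_j)/2$ are nondecreasing in $j$, so $v_1\le\dots\le v_k$. The quotas are decreasing. Hence the indices with $v_j\ge\theta_j$ form a set $\{t+1,\dots,k\}$, possibly empty, and $\bw=\by^t$.

The report of agent $i$ influences $w_j$ only through whether she is counted in $v_j$, and being counted can only move $w_j$ from $a_j$ to $b_j$. When truthful, she is counted exactly if she favors $b_j$. So the truthful report maximizes $d(i,w_j)$ for all $j$ at once.
\end{proof}

A vote with an extreme quota can be a very poor approximation on its own. The next proof shows that the facilities on which the mechanism agrees with the optimum make up for this, whatever the candidate locations are.

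\begin{theorem}\label{thm:upper}
With non-optional preferences, {\sc Graded-Quota} has approximation ratio at most $\rho_k$.
\end{theorem}
\begin{proof}
Let $\bw=\by^t$ and, by Lemma~\ref{lem:chain}, let $\bo=\by^s$. Assume that $\SW(\bo)>\SW(\bw)$. By Lemma~\ref{lem:quota}, it is enough to show that $\SW(\bo)-\SW(\bw)\le(E_j/k)\,\SW(\bo)$ for some $j$.

\medskip\noindent{\bf Case 1: $s>t$.}
The solutions differ at the indices $t<j\le s$, where $o_j=a_j$ and $w_j=b_j$. Let $J$ be the nonempty set of these indices for which $f(a_j)>f(b_j)$, and let $X=\sum_{j\in J}f(a_j)$. Each $j\in J$ has $v_j\ge v_{t+1}\ge\theta_{t+1}$, so Lemma~\ref{lem:two} gives
\[
\SW(\bo)-\SW(\bw)\le\sum_{j\in J}\big(f(a_j)-f(b_j)\big)\le\varphi(\theta_{t+1})\,X.
\]
Take any $h\le t$ and $j\in J$. Since $a_h\le a_j<b_j$ and $f(a_j)>f(b_j)$, convexity implies $f(a_h)\ge f(a_j)$. Averaging over $J$, we get $f(a_h)\ge X/|J|\ge X/(k-t)$. The solution $\bo$ uses $a_1,\dots,a_t$ as well as $a_j$ for all $j\in J$, so
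\[
\SW(\bo)\ge\frac{t}{k-t}X+X=\frac{k}{k-t}X.
\]
Together, these inequalities yield
\[
\SW(\bo)-\SW(\bw)\le\frac{(k-t)\,\varphi(\theta_{t+1})}{k}\,\SW(\bo)=\frac{E_{t+1}}{k}\,\SW(\bo).
\]

\noindent{\bf Case 2: $s<t$.}
Let $J$ be the nonempty set of indices $s<j\le t$ with $f(b_j)>f(a_j)$, and let $X=\sum_{j\in J}f(b_j)$. Each $j\in J$ has $v_j\le v_t<\theta_t$, so more than $(1-\theta_t)n$ agents favor $a_j$. By Lemma~\ref{lem:two}, $\SW(\bo)-\SW(\bw)\le\varphi(1-\theta_t)X$. For $h>t$ and $j\in J$, convexity gives $f(b_h)\ge f(b_j)$, and so $f(b_h)\ge X/t$. Thus $\SW(\bo)\ge X+(k-t)X/t=kX/t$, and
\[
\SW(\bo)-\SW(\bw)\le\frac{t\,\varphi(1-\theta_t)}{k}\,\SW(\bo)=\frac{E_t}{k}\,\SW(\bo).\qedhere
\]
\end{proof}

We now show that no deterministic mechanism does better.

\begin{theorem}\label{thm:lower}
With non-optional preferences, no deterministic strategyproof mechanism for $k$ facilities has approximation ratio below $\rho_k$.
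\end{theorem}
\begin{proof}
Let $A$ consist of $k$ copies of $0$ and $k$ copies of $2$. Choose $j$ that maximizes $E_j$, let $\theta=\theta_j$, and fix a set $Z$ of $\lceil\theta n\rceil$ agents. Consider two instances, with limits taken as $n\to\infty$ and $\varepsilon\to0^+$.
\begin{itemize}
\item In $I$, the agents of $Z$ are at $1-\varepsilon$ and the others are at $2$. Then $f(0)/n\to2-\theta$ and $f(2)/n\to\theta$. The optimal welfare is $kf(0)$, and $f(2)/f(0)\to1-\varphi(\theta)$.
\item In $I'$, the agents of $Z$ are at $0$ and the others are at $1+\varepsilon$. Then $f(0)/n\to1-\theta$ and $f(2)/n\to1+\theta$. The optimal welfare is $kf(2)$, and $f(0)/f(2)\to1-\varphi(1-\theta)$.
\end{itemize}
We can turn $I$ into $I'$ by moving one agent at a time without crossing $1$. By Lemma~\ref{lem:inv}, the mechanism places the same number $\ell$ of facilities at $0$ in both instances.

If $\ell\le j-1$, at least $k+1-j$ facilities are at $2$. In $I$, the mechanism then obtains at most a fraction $1-(k+1-j)\varphi(\theta)/k+o(1)$ of the optimal welfare. If $\ell\ge j$, it obtains in $I'$ at most a fraction $1-j\varphi(1-\theta)/k+o(1)$. Both fractions equal $1-E_j/k+o(1)=1/\rho_k+o(1)$.
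\end{proof}

To see the effect of parity, let $k$ be even. Then $\sigma=\sqrt{(k+1)^2+3}>k+1+\frac1{k+1}$, and so
\[
\frac1{\rho_k}=\frac{\sigma+k-2}{3k}>\frac{2k+1}{3(k+1)}=\frac1{\rho_{k+1}}.
\]

\subsection{Randomized Mechanisms}\label{sec:non:rand}
The {\sc Smoothed-Dictator} mechanism outputs $\by^0$ with probability $1/6$ and $\by^k$ with probability $1/6$. With the remaining probability $2/3$, it draws an agent uniformly at random and places each $F_j$ at the location that she favors among $a_j$ and $b_j$. The result is some $\by^t$, because the midpoints are nondecreasing. The drawn agent maximizes every term of her utility by being truthful, so the mechanism is universally strategyproof.

\begin{theorem}
With non-optional preferences and any $k$, {\sc Smoothed-Dictator} has approximation ratio at most $3/2$.
\end{theorem}
\begin{proof}
Fix $j$ and write $\{a_j,b_j\}=\{y,z\}$ with $f(y)\le f(z)$. If a fraction $v$ of the agents favor $y$, then $y$ is chosen with probability $(1+4v)/6$. By Lemma~\ref{lem:two},
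\[
f(z)-\EE[f(w_j)]\le\frac{(1+4v)(1-v)}{3(2-v)}\,f(z)\le\frac13f(z),
\]
since $(2-v)-(1+4v)(1-v)=(2v-1)^2\ge0$. Summing over $j$ and using Lemma~\ref{lem:chain}, we get $\EE[\SW(\bw)]\ge\frac23\sum_j\max\{f(a_j),f(b_j)\}\ge\frac23\SW(\bo)$.
\end{proof}

The two-facility lower bound of \citet{KV} carries over to every $k$.

\begin{theorem}
With non-optional preferences and any $k$, no randomized strategyproof mechanism has approximation ratio below $3/2$.
\end{theorem}
\begin{proof}
Take $k$ copies of $0$ and of $2$, and two agents whose positions are either $(1-\varepsilon,2)$ or $(0,1+\varepsilon)$. By Lemma~\ref{lem:inv}, the expected number $\ell$ of facilities at $0$ is the same in both instances. Up to $O(k\varepsilon)$, both have optimal welfare $3k$, while the mechanism obtains $k+2\ell$ in the first and $3k-2\ell$ in the second. One of these is at most $2k$.
\end{proof}

\section{General Optional Preferences}
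We now allow arbitrary sets $P_i$, so it matters which facility gets which location. We call a pair $(i,j)$ with $i\in N_j$ a {\em ballot}. The welfare of $\by$ is the sum of $d(i,y_j)$ over all ballots.

\subsection{Deterministic Mechanisms}\label{sec:gen:det}
Add $m-k$ dummy facilities that affect nobody, and rename the facilities so that $n_1\ge\dots\ge n_m$. This uses only public information. For $t\le\lceil m/2\rceil$, let $L_t=a_t$, $R_t=a_{m+1-t}$ and $D_t=R_t-L_t$. Facility $F_j$ and its ballots belong to {\em level} $t(j)=\lceil j/2\rceil$. A ballot $(i,j)$ of level $t$ is {\em satisfied} if $F_j$ is placed at the location that $i$ favors among $L_t$ and $R_t$. The {\sc Nested-Pairs} mechanism runs the stronger-majority vote of \citet{KV} at every level; see Mechanism~\ref{m:pairs}.

\begin{algorithm}[h]
\caption{\sc Nested-Pairs}\label{m:pairs}
{\bf Input:} Reported positions, with facilities ordered so that $n_1\ge\dots\ge n_m$\;
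{\bf Output:} A solution $\bw$\;
\For{$t=1,\dots,\lfloor m/2\rfloor$}{
 $(w_{2t-1},w_{2t})\gets$ whichever of $(L_t,R_t)$ and $(R_t,L_t)$ satisfies more ballots of level $t$, and the former in case of a tie\;
}
\lIf{$m$ is odd}{$w_m\gets a_{(m+1)/2}$}
\end{algorithm}

\begin{theorem}
{\sc Nested-Pairs} is strategyproof.
\end{theorem}
\begin{proof}
Fix an agent and a level with two facilities. If she is affected by both or by neither, the two placements give her the same utility. Otherwise she has one ballot in a majority vote between the two placements, and a truthful report casts it for one that is best for her. So the truthful report maximizes her utility from every level.
\end{proof}

Call $A$ {\em symmetric} if $a_t+a_{m+1-t}$ does not depend on $t$.

\begin{theorem}
For any $k$, {\sc Nested-Pairs} has approximation ratio at most $5$. On instances with symmetric $A$, its ratio is at most $3$.
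\end{theorem}
\begin{proof}
For $t\le m/2$, let $H_t$ and $U_t$ be the numbers of satisfied and unsatisfied ballots of level $t$. Each ballot is satisfied by exactly one of the two placements. Hence $H_t\ge U_t$ and $H_t\ge(n_{2t-1}+n_{2t})/2\ge n_{2t}$. A satisfied ballot contributes at least $D_t/2$ to the welfare, so
\begin{equation}\label{eq:H}
\sum_{t\le m/2}H_tD_t\le2\,\SW(\bw).
\end{equation}
Define the benchmark
\[
B=\sum_j\sum_{i\in N_j}\max\{d(i,L_{t(j)}),\,d(i,R_{t(j)})\}.
\]
An unsatisfied ballot of level $t\le m/2$ contributes at most $D_t$ more to $B$ than to $\SW(\bw)$. Every other ballot contributes equally to both. By \eqref{eq:H},
\[
B\le\SW(\bw)+\sum_{t\le m/2}U_tD_t\le3\,\SW(\bw).
\]

\noindent{\bf Symmetric $A$.}
Let $c$ be the center of symmetry. The numbers $D_{t(j)}/2$ for $j\in[m]$ are the distances of the candidate locations from $c$, in nonincreasing order. By the rearrangement inequality, $\sum_jn_j|o_j-c|\le\sum_jn_jD_{t(j)}/2$. Therefore
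\[
\SW(\bo)\le\sum_j\sum_{i\in N_j}\big(d(i,c)+|o_j-c|\big)\le\sum_j\sum_{i\in N_j}\big(d(i,c)+D_{t(j)}/2\big)=B.
\]

\noindent{\bf Arbitrary $A$.}
Let $e_j$ be the distance from $o_j$ to the interval $[L_{t(j)},R_{t(j)}]$. The farthest point of an interval from any agent is an endpoint, so $\SW(\bo)\le B+\sum_jn_je_j$.

The segment between $o_j$ and this interval is made up of gaps $(L_s,L_{s+1})$ or $(R_{s+1},R_s)$ with $s<h=\lceil m/2\rceil$. A nonempty gap $(L_s,L_{s+1})$ is part of it only if $j\ge2s+1$ and $\bo$ assigns $F_j$ to one of $a_1,\dots,a_s$. This holds for at most $s$ facilities, each with $n_j\le n_{2s+1}$. The same is true of $(R_{s+1},R_s)$, and the two gaps have total length $D_s-D_{s+1}$. Hence
\[
\sum_jn_je_j\le\sum_{s<h}s\,n_{2s+1}(D_s-D_{s+1})
\le\sum_{s<h}\sum_{t\le s}n_{2t}(D_s-D_{s+1})
\le\sum_{t<h}n_{2t}D_t\le2\,\SW(\bw),
\]
where the last step uses $n_{2t}\le H_t$ and \eqref{eq:H}. Thus $\SW(\bo)\le5\,\SW(\bw)$.
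\end{proof}

The bound of $5$ cannot be improved for this mechanism. Let $A=\{0,2-\varepsilon,2\}$, and take three agents at $0$, $1-\varepsilon$ and $2-\varepsilon$, with $P_i=\{i\}$. The mechanism outputs $(0,2,2-\varepsilon)$, whose welfare is $1+\varepsilon$, whereas $(2,2-\varepsilon,0)$ has welfare $5-\varepsilon$.

For completeness, we recall the single-facility lower bound~\citep{CYZ13,GLW22,KV} in the form that we need.

\begin{theorem}\label{thm:three}
For any $k$, no deterministic strategyproof mechanism for general preferences has approximation ratio below $3$, even if $A$ is symmetric and has two sites.
\end{theorem}
\begin{proof}
Take $k$ copies of $0$ and of $2$, and two agents affected only by $F_1$. By Lemma~\ref{lem:inv}, $F_1$ is placed at the same site for the positions $(1-\varepsilon,2)$ and $(0,1+\varepsilon)$. In one of these instances the welfare is $1+\varepsilon$ and the optimum is $3-\varepsilon$.
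\end{proof}

\subsection{Randomized Mechanisms}\label{sec:gen:rand}
For two facilities, a fair coin that assigns them to the two extreme locations gives ratio $2$~\citep{KV}. Tossing such a coin at every level does not preserve this guarantee. With $A=\{0,2,2\}$, agents at $0,0,2$ and $P_i=\{i\}$, it obtains welfare $2$ out of $6$. We instead spread each facility over several levels.

Facilities that affect nobody can take any leftover locations, so assume that $n_j\ge1$ for all $j\in[k]$. For an integer $0\le t<k/2$, let $\lambda_t$ be the unique number in $(0,\max_jn_j]$ such that $\sum_j\max\{0,1-\lambda_t/n_j\}=2t$. For $t\ge k/2$, let $\lambda_t=0$. Set
\[
q_{j,t}=\frac12\max\Big\{0,\,1-\frac{\lambda_t}{n_j}\Big\}.
\]
Then $q_{j,t}$ is nondecreasing in $t$, equals $0$ at $t=0$, and equals $1/2$ for $t\ge k/2$. Also, $\sum_jq_{j,t}=\min\{t,k/2\}$. For every $t\le m/2$, the {\sc Water-Filling} mechanism puts $F_j$ among the $t$ leftmost candidate locations with probability $q_{j,t}$, and among the $t$ rightmost ones with the same probability; see Mechanism~\ref{m:water}.

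\begin{algorithm}[h]
\caption{\sc Water-Filling}\label{m:water}
{\bf Input:} The public numbers $n_1,\dots,n_k$\;
{\bf Output:} A random solution $\bw$\;
\For{$j\in[k]$ and $t\in\{0,\dots,m\}$}{
 \leIf{$t\le m/2$}{$c_{j,t}\gets q_{j,t}$}{$c_{j,t}\gets1-q_{j,m-t}$}
}
Draw $\bw$ so that each $F_j$ is assigned to each $a_t$ with probability $c_{j,t}-c_{j,t-1}$\;
\end{algorithm}

\begin{theorem}
{\sc Water-Filling} is well defined and universally strategyproof.
\end{theorem}
\begin{proof}
If $m$ is even, the two formulas for $c_{j,m/2}$ agree, since $m\ge k$ implies $q_{j,m/2}=1/2$. For any $m$, the numbers $c_{j,t}$ rise monotonically from $0$ to $1$. So the matrix with entries $c_{j,t}-c_{j,t-1}$ is nonnegative and has row sums $1$. For $1\le t\le m/2$, columns $t$ and $m+1-t$ both sum to $\min\{t,k/2\}-\min\{t-1,k/2\}\le1$. If $m$ is odd, the middle column sums to $k-\min\{m-1,k\}\le1$.

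By the Birkhoff--von Neumann theorem, a nonnegative matrix with row sums $1$ and column sums at most $1$ is a convex combination of $0/1$ matrices with the same property. These are solutions, so the required distribution exists. It does not depend on the reports.
\end{proof}

\begin{theorem}
For any $k$, {\sc Water-Filling} has approximation ratio at most $2$.
\end{theorem}
\begin{proof}
For $z\in\mathbb R$, let $C_z(\by)$ be the number of ballots $(i,j)$ such that $z$ lies between $x_i$ and $y_j$. Then $\SW(\by)=\int C_z(\by)\,dz$. It therefore suffices to prove $2\,\EE[C_z(\bw)]\ge C_z(\bo)$ for every $z$ that is neither a position nor a site.

One side of $z$ contains $t\le m/2$ candidate locations; call it the {\em short} side. Write $\lambda=\lambda_t$ and $q_j=q_{j,t}$, so that $F_j$ is on the short side with probability $q_j\le1/2$. Let $T$ be the set of facilities that $\bo$ puts on the short side, so that $|T|\le t$. A ballot $(i,j)$ contributes the following amount to $2\,\EE[C_z(\bw)]-C_z(\bo)$:
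\[
\begin{array}{c|cc}
 & x_i\text{ on the short side} & x_i\text{ on the other side}\\ \hline
j\in T & 2(1-q_j) & 2q_j-1\\
j\notin T & 1-2q_j & 2q_j
\end{array}
\]
Both entries of the first row are at least $-(1-2q_j)$. Both entries of the second row lie in $[0,1]$, so they are at least their product $2q_j(1-2q_j)$. Moreover, $n_j(1-2q_j)=\min\{n_j,\lambda\}$, which equals $\lambda$ whenever $q_j>0$. Summing over the ballots,
\[
2\,\EE[C_z(\bw)]-C_z(\bo)\ge-\lambda|T|+2\lambda\sum_{j\notin T}q_j.
\]
If $\lambda=0$, we are done. Otherwise $\sum_jq_j=t$, so $\sum_{j\notin T}q_j\ge t-|T|/2$. The right-hand side is then at least $2\lambda(t-|T|)\ge0$.
\end{proof}

Next we show that optional preferences rule out the ratio $3/2$ when there are many facilities. An agent's report may change the locations of facilities that do not affect her, and strategyproofness puts no limit on this. We handle this by drawing the positions independently at random.

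\begin{theorem}\label{thm:gamma}
For general preferences and $k\ge2$ facilities, every randomized strategyproof mechanism has approximation ratio at least
\[
\frac{\sqrt2\,k-\sqrt k/2}{(8-5\sqrt2)\,k+1}=\gamma-O(1/\sqrt k),
\]
even on instances with two sites. This exceeds $3/2$ for $k\ge750$.
\end{theorem}
\begin{proof}
Let $\beta=\sqrt2-1$ and $t=\lceil\beta k\rceil$. Let $A$ consist of $t$ copies of $0$ and $k-t$ copies of $2$. There are $k$ agents, with $P_j=\{j\}$. Independently, each agent is at $2$ with probability $\beta$ and at $1+\varepsilon$ otherwise. Expectations below include this choice.

Given the positions, let $p_j$ be the probability that $F_j$ is placed at $0$. Then $\sum_jp_j=t$. By Lemma~\ref{lem:inv}, $p_j$ is determined by the positions of the other agents, so it is independent of $x_j$. Agent $j$ has expected utility $2p_j$ if she is at $2$, and at most $1+\varepsilon$ otherwise. Hence
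\[
\EE[\SW(\bw)]\le(1-\beta)(1+\varepsilon)k+2\beta t\le(1-\beta)(1+\varepsilon)k+2\beta^2k+1.
\]
Let $Y$ be the number of agents at $2$. Some solution gives utility $2$ to $\min\{Y,t\}$ of them, and every solution gives at least $1-\varepsilon$ to each agent at $1+\varepsilon$. Since $Y$ has mean $\beta k\le t$ and variance at most $k/4$,
\[
\EE[\min\{Y,t\}]\ge\EE[\min\{Y,\beta k\}]=\beta k-\tfrac12\EE|Y-\beta k|\ge\beta k-\sqrt k/4.
\]
Thus $\EE[\SW(\bo)]\ge(1-\beta)(1-\varepsilon)k+2\beta k-\sqrt k/2$. The approximation ratio is at least $\EE[\SW(\bo)]/\EE[\SW(\bw)]$. The claim follows by letting $\varepsilon\to0$, since $1+\beta=\sqrt2$, $1-\beta+2\beta^2=8-5\sqrt2$ and $\sqrt2/(8-5\sqrt2)=\gamma$.
\end{proof}

\subsection{Mechanisms for Two Sites}\label{sec:two}
We finally match Theorem~\ref{thm:three}, and asymptotically Theorem~\ref{thm:gamma}, on all instances with two sites. After translating and scaling, the sites are $0$ and $2$, with multiplicities $m_0$ and $m_2$. Let
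\[
Q=\Big\{\bp\in[0,1]^k:\ k-m_2\le\sum_jp_j\le m_0\Big\}.
\]
The bounds on the sum are integers, so the vertices of $Q$ are $0/1$ vectors. Hence each $\bp\in Q$ is realized by a distribution over solutions in which $F_j$ is at $0$ with probability $p_j$. For a ballot $(i,j)$, let $p_{ij}$ be the probability that $F_j$ is at the site favored by $i$. That is, $p_{ij}=p_j$ if $i$ favors $0$, and $p_{ij}=1-p_j$ otherwise.

The {\sc $g$-Welfare} mechanism is parameterized by a continuous, positive and nonincreasing function $g$ on $[0,1]$. With $G(p)=\int_0^pg$, it maximizes the concave function
\[
\Phi(\bp)=\sum_j\sum_{i\in N_j}G(p_{ij});
\]
see Mechanism~\ref{m:g}. If $g$ is constant, then $\Phi$ is affine and the mechanism is deterministic.

\begin{algorithm}[h]
\caption{\sc $g$-Welfare}\label{m:g}
{\bf Input:} Reported positions in an instance with two sites\;
{\bf Output:} A random solution $\bw$\;
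$\bp\gets$ a maximizer of $\Phi$ over $Q$, a vertex if possible, chosen as a function of $\Phi$ and $Q$ only\;
Draw $\bw$ so that each $F_j$ is at $0$ with probability $p_j$\;
\end{algorithm}

\begin{theorem}
On instances with two sites, {\sc $g$-Welfare} is strategyproof.
\end{theorem}
\begin{proof}
Fix agent $i$ and the other reports. Let $\Phi$ and $\bp$ be the objective and the chosen maximizer when her report favors $2$. Let $\hat\Phi$ and $\hat\bp$ be those when it favors $0$. Her expected utility under $\bp$ is a constant plus $(d(i,0)-d(i,2))\sum_{j\in P_i}p_j$. So it suffices to show that $\sum_{j\in P_i}\hat p_j\ge\sum_{j\in P_i}p_j$.

Suppose not, and choose $j\in P_i$ with $\hat p_j<p_j$. Let $\be_1,\dots,\be_k$ be the unit vectors. If $\sum_{l\in[k]}\hat p_l<\sum_{l\in[k]}p_l$, set $\be=\be_j$. Otherwise some $h\notin P_i$ has $\hat p_h>p_h$, and we set $\be=\be_j-\be_h$. In both cases, $\hat\bp+\eta\be$ and $\bp-\eta\be$ lie in $Q$ for small $\eta>0$. By optimality,
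\begin{equation}\label{eq:foc}
\nabla\hat\Phi(\hat\bp)\cdot\be\le0\le\nabla\Phi(\bp)\cdot\be.
\end{equation}
Each partial derivative $\partial_l\Phi$ is a nonincreasing function of coordinate $l$ alone. Since $j\in P_i$ and $h\notin P_i$,
\[
\partial_j\hat\Phi(\hat\bp)=\partial_j\Phi(\hat\bp)+g(\hat p_j)+g(1-\hat p_j)>\partial_j\Phi(\bp)
\quad\text{and}\quad
\partial_h\hat\Phi(\hat\bp)=\partial_h\Phi(\hat\bp)\le\partial_h\Phi(\bp),
\]
where the second relation is needed only in the second case. Hence $\nabla\hat\Phi(\hat\bp)\cdot\be>\nabla\Phi(\bp)\cdot\be$, which contradicts \eqref{eq:foc}.
\end{proof}

For the second choice of $g$ below, $G$ is logarithmic except near $0$, so $\Phi$ is a truncated Nash welfare of the ballots.

\begin{theorem}
On instances with two sites and for any $k$, {\sc $g$-Welfare} has approximation ratio at most $3$ for $g\equiv2$. It has ratio at most $\gamma$ for $g(p)=\min\{2\gamma,(\gamma-1)/p\}$, where $g(0)=2\gamma$.
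\end{theorem}
\begin{proof}
We first show that the ratio is at most $r>1$ whenever, for all $p\in[0,1]$,
\begin{equation}\label{eq:cond}
p\,g(p)\le r-1,\qquad g(p)\le2r,\qquad (1-p)\,g(p)\ge2(1-rp).
\end{equation}
Let $\bz\in Q$ be the $0/1$ vector of $\bo$, and define $z_{ij}$ in the same way as $p_{ij}$. Fix a ballot $(i,j)$ and write $p=p_{ij}$ and $z=z_{ij}$. Let $\delta+\Delta$ be the distance from $i$ to her favored site, and $\delta$ her distance to the other site. Then $0\le\Delta\le2$, and $\delta\ge1-\Delta/2$ by the triangle inequality. The contribution of the ballot to $r\,\EE[\SW(\bw)]-\SW(\bo)$ is
\[
r(\delta+\Delta p)-(\delta+\Delta z)\ge\Big(1-\frac\Delta2\Big)(r-1)+\frac\Delta2\cdot2(rp-z).
\]
The first condition in \eqref{eq:cond} gives $r-1\ge g(p)(p-z)$. Also $2(rp-z)\ge g(p)(p-z)$, by the second condition if $z=0$ and by the third if $z=1$. So the contribution is at least $g(p)(p-z)$. Summing over all ballots,
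\[
r\,\EE[\SW(\bw)]-\SW(\bo)\ge\sum_j\sum_{i\in N_j}g(p_{ij})(p_{ij}-z_{ij})=\nabla\Phi(\bp)\cdot(\bp-\bz)\ge0,
\]
because $\bp$ maximizes $\Phi$ over the convex set $Q$.

For $g\equiv2$ and $r=3$, the conditions \eqref{eq:cond} are immediate. For the second function and $r=\gamma$, the first two hold by definition. Where $g(p)=2\gamma$, the third reduces to $\gamma\ge1$. Where $g(p)=(\gamma-1)/p$, it reads
\[
2\gamma p^2-(\gamma+1)p+\gamma-1\ge0.
\]
The discriminant of this quadratic is $1+10\gamma-7\gamma^2=0$, so the inequality holds for all $p$.
\end{proof}

\section{Open Problems}
For non-optional preferences, the deterministic and randomized ratios are now known for every $k$. For general preferences and arbitrary candidate locations, gaps remain. The deterministic ratio for $k\ge3$ lies between $3$ and $5$, and the supremum over $k$ of the randomized ratio lies between $\gamma$ and $2$. Our results show that raising either lower bound requires at least three sites, and in the deterministic case also an asymmetric multiset of candidate locations. We also do not know whether a universally strategyproof mechanism can achieve $\gamma$ on two sites. Finally, our non-optional mechanisms rely on the chain of Lemma~\ref{lem:chain}, which uses the order of the line. It would be interesting to know what replaces $\rho_k$ on trees.

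\end{document}
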